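\documentclass[12pt]{amsproc}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\lMod}{\underline{\operatorname{Mod}}}
\newcommand{\uMod}{\overline{\operatorname{Mod}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\title{The continuum limit of modulus of families of walks}
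\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask when the modulus of families of walks on finer and finer plane networks converges to conformal modulus. Assuming only that the networks give the right answer for rectangles, we show that every limit lies between the conformal modulus and twice that value. We characterize the families for which the limit is always correct, and these include the homotopy families of Jenkins and Strebel. We then prove that no sequence of networks is correct for all families: the smallest possible worst-case ratio is exactly $\pi^2/8$, and it is attained on generalized Penrose tilings.
\end{abstract}
\maketitle

\section{Introduction}

The modulus of a curve family is one of the basic conformal invariants, see \cite{ahl}. Duffin \cite{duff} carried it over to electrical networks, and Schramm \cite{schramm} used a version with weights on vertices to construct square tilings. Albin, Darabi Sahneh, Goering and Poggi-Corradini \cite{adgp} developed the edge version for arbitrary families of walks and gave an algorithm that computes it. They stressed that many families are not connecting families, and they proposed the algorithm as a way to explore questions coming from the continuous theory. This raises a basic question. If the graph is a fine mesh in the plane, is the computed number close to the conformal modulus?

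For connecting families, where modulus is an effective conductance, much is known. Albin, Lind and Poggi-Corradini \cite{alp}, building on \cite{gjn}, proved convergence for quadrilaterals on orthodiagonal maps. See also \cite{bp}. Comparisons up to constants that depend on the geometry of the mesh appear in \cite{chelkak,hp}. In the language of congested traffic, Baillon and Carlier \cite{bc} found that the square grid has an anisotropic limit, and Hatchi \cite{hatchi} extended this to other structured networks. These works leave open which families are computed correctly, and whether a better network, such as an isotropic one, would compute all of them correctly.

We answer both questions. Our only hypothesis on the plane networks is that, as the mesh tends to zero, they give the right modulus for rectangles. Nothing is assumed about degrees, angles or conductances. We first show that, for any closed and bounded family of curves with diameters bounded below, the limiting discrete modulus is at least the conformal modulus and at most twice as large. Then we prove that a family is computed correctly by all such networks if and only if its extremal density is the norm of an admissible unoriented one-form. It follows that the modulus of closed walks in the homotopy classes of disjoint simple curves converges, and that the extremal densities recover the area form of the Jenkins--Strebel differential. Next, we show that every such sequence of networks overestimates one classical modulus by a factor of at least $\pi^2/8\approx1.234$. This constant is sharp: we compute the limit for every family on de Bruijn's rhombic tilings, and in the isotropic case we obtain a conformal invariant that never exceeds $\pi^2/8$ times the classical one. Finally, we show that letting edges cross does not remove the obstruction, while vertex-modulus on suitable graphs does.

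Several tools are borrowed. We use Fuglede's theory of exceptional families \cite{fuglede}, a standard compactness argument for modulus (see e.g.\ \cite{keith}), the link between currents and rectangle tilings \cite{bsst}, the gluing of rectangle crossings familiar from percolation, Pu's averaging over great circles \cite{pu}, and de Bruijn's multigrids \cite{debruijn}.

\section{Notations and Definitions}

We identify the plane with $\C$. We write $\ip{v}{w}$ for the Euclidean inner product, $dA$ for area, $\|\cdot\|$ for the $L^2$ norm, and $K^\delta$ for the open $\delta$-neighborhood of a set $K$. We fix smooth, even probability densities $\varphi_\eps$ supported in $\{|z|\le\eps\}$. The set of unit vectors up to sign is $\Theta$.

A {\sf curve} is a continuous map $[0,1]\to\C$. The {\sf distance} between two curves is the infimum of their uniform distance over monotone reparametrizations. If $\Ga$ is a family of curves, $\Ga^\delta$ consists of the curves at distance less than $\delta$ from a member of $\Ga$.

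\begin{definition}
A family $\Ga$ is {\sf regular} if it is closed for this distance, its curves lie in one compact set, and their diameters have a positive lower bound. We always call the compact set $K$.
\end{definition}

A {\sf Finsler density} is a Borel function $F(x,v)$ on $\C\times\C$ that is a seminorm in $v$. It gives a rectifiable curve the {\sf length} $\ell_F(\ga)\defeq\int F(\ga,\ga')\,ds$. A {\sf density} is a Borel function $\rho:\C\to[0,\infty]$, and $\ell_\rho(\ga)\defeq\int_\ga\rho\,ds$. Either is {\sf admissible} for $\Ga$ if every rectifiable curve in $\Ga$ has length at least $1$. The {\sf conformal modulus} $\Mod(\Ga)$ is the infimum of $\|\rho\|^2$ over admissible densities. We say {\sf weakly admissible} if the length condition fails only on a subfamily of modulus zero.

We need three facts from \cite{fuglede}. First, a family has modulus zero if and only if some density in $L^2$ gives infinite length to all its rectifiable curves. Second, if $\|h_k\|\to0$, then along a subsequence $\ell_{|h_k|}(\ga)\to0$ outside a family of modulus zero. This is {\sf Fuglede's lemma}. Third, the weakly admissible densities form a closed convex subset of $L^2$. Its element of least norm is the {\sf extremal density} $\rho^*$. It satisfies $\|\rho^*\|^2=\Mod(\Ga)$, and
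\begin{equation}\label{eq:pyth}
\|\rho-\rho^*\|^2\le\|\rho\|^2-\Mod(\Ga)\qquad\text{for every weakly admissible }\rho.
\end{equation}

A {\sf plane network} $G=(V,E,\sigma)$ is a graph drawn in $\C$, with conductances $\sigma:E\to(0,\infty)$. Its edges are polygonal arcs that meet only at common endpoints, and each compact set meets finitely many vertices and edges. We orient the edges arbitrarily. If $e$ goes from $x$ to $y$, we put $x_e\defeq x$ and $df(e)\defeq f(y)-f(x)$. Walks may use edges in either direction, and we regard them as curves.

For $\rho:E\to[0,\infty)$, the $\rho$-length of a walk is the sum of $\rho$ over its hops, and the {\sf energy} is $\cE(\rho)\defeq\sum_e\sigma(e)\rho(e)^2$. The {\sf modulus} $\Mod_G$ of a family of walks is the least energy of a $\rho$ that gives each of them length at least $1$. For $\sigma\equiv1$ this is the definition in \cite{adgp}.

\section{Definition of limiting modulus}

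A {\sf scheme} is a sequence of plane networks $G_n=(V_n,E_n,\sigma)$ whose {\sf mesh} $\kappa_n$, the supremum of the diameters of the edges, tends to zero.

\begin{definition}
For a regular family $\Ga$, let $\Ga_n^\delta$ be the family of walks in $G_n$ that belong to $\Ga^\delta$. The {\sf lower} and {\sf upper limiting moduli} of $\Ga$ are
\[
\lMod(\Ga)\defeq\lim_{\delta\downarrow0}\liminf_{n\to\infty}\Mod_{G_n}(\Ga_n^\delta),\qquad
\uMod(\Ga)\defeq\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Mod_{G_n}(\Ga_n^\delta).
\]
\end{definition}

Both outer limits are monotone. Some tolerance $\delta$ is needed in general, since $\Ga$ may contain no walk at all. For homotopy families we remove it in Corollary \ref{cor:js}.

A {\sf rectangle} $R$ is closed, has any position and orientation, and comes with a unit vector $v$ parallel to one pair of sides. Its {\sf length} $a$ is measured along $v$ and its {\sf width} $b$ across $v$. Let $\Ga(R)$ be the family of curves in $R$ that run from one end to the other in the direction $v$, so that $\Mod(\Ga(R))=b/a$. By projecting onto $R$, one sees that $\Ga(R)^\delta$ consists of the curves in $R^\delta$ that start and finish at distance less than $\delta$ from the respective ends.

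\begin{definition}
A scheme is {\sf consistent} if $\lMod(\Ga(R))=\uMod(\Ga(R))=b/a$ for every rectangle $R$.
\end{definition}

Any scheme meant to approximate conformal modulus must be consistent. We will see in Section \ref{sec:consistent} that square grids, Delaunay networks and orthodiagonal maps are.

\begin{theorem}[Universal Bounds]\label{thm:bounds}
For every consistent scheme and every regular family $\Ga$,
\[
\Mod(\Ga)\le\lMod(\Ga)\le\uMod(\Ga)\le2\Mod(\Ga).
\]
\end{theorem}

\begin{example}[Crossed square]
Let $\Ga$ consist of the horizontal and the vertical crossings of the unit square. Then $\Mod(\Ga)=1$. On the grid $\frac1n\Z^2$ with $\sigma\equiv1$, the rows and columns give $2(n+1)$ edge-disjoint crossings with $n$ hops each. So $\lMod(\Ga)\ge2$, and the factor $2$ cannot be lowered.
\end{example}

\begin{definition}
A regular family $\Ga$ is {\sf calibrated} if there is a Borel vector field $\omega$ with $\|\omega\|^2=\Mod(\Ga)$ such that $|\ip{\omega(x)}{v}|$ is weakly admissible for $\Ga$.
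\end{definition}

In other words, the extremal density remains weakly admissible when it charges only for motion along one line field. For instance, $\Ga(R)$ is calibrated by the field equal to $v/a$ on $R$. A regular family whose curves are all tangent to one Borel line field is also calibrated.

\begin{theorem}[Criterion for Convergence]\label{thm:criterion}
For a regular family $\Ga$ the following are equivalent.
\begin{itemize}
\item[{\rm (i)}] $\Ga$ is calibrated.
\item[{\rm (ii)}] $\lMod(\Ga)=\uMod(\Ga)=\Mod(\Ga)$ for every consistent scheme.
\item[{\rm (iii)}] $\lMod(\Ga)=\Mod(\Ga)$ for every Delaunay scheme (Example \ref{ex:delaunay}).
\end{itemize}
\end{theorem}

\begin{example}[Antipodal curves]\label{ex:ant}
Let $\Ga_{\rm ant}$ be the family of curves in the closed unit disc that join some point $z$ of the unit circle to $-z$. Its modulus is $2/\pi$. This is Pu's theorem \cite{pu}, and a classical application of Beurling's criterion \cite[Chapter 4]{ahl}.
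\end{example}

\begin{theorem}[Optimal Distortion]\label{thm:optimal}
\hfill
\begin{itemize}
\item[{\rm (i)}] Every consistent scheme satisfies $\lMod(\Ga_{\rm ant})\ge\frac\pi4=\frac{\pi^2}{8}\Mod(\Ga_{\rm ant})$.
\item[{\rm (ii)}] There is a consistent scheme with $\lMod(\Ga)=\uMod(\Ga)\le\frac{\pi^2}{8}\Mod(\Ga)$ for every regular family $\Ga$. This limit is a conformal invariant of $\Ga$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:bounds} and Theorem \ref{thm:optimal}(i) are proved in Section \ref{sec:lower}, Theorem \ref{thm:criterion} in Section \ref{sec:calibrated}, and Theorem \ref{thm:optimal}(ii) in Section \ref{sec:grids}.

\section{Consistent schemes}\label{sec:consistent}

\subsection{Potentials and coordinates}
We begin with the usual passage from densities to potentials, as in \cite[Section 6]{adgp}.

\begin{lemma}\label{lem:potential}
Let $R=[0,a]\times[0,b]$ with $v=1$, let $2\kappa_n<\min(a,\delta)$, and let $\rho$ be admissible for $\Ga(R)_n^\delta$. Let $H$ be a subgraph of $G_n$ lying in $\{-\delta/2\le\im z\le b+\delta/2\}$. Then there is $f:V(H)\to[0,1]$, equal to $0$ on $\{\re z\le0\}$ and to $1$ on $\{\re z\ge a\}$, such that $|df|\le\rho$ on the edges of $H$ contained in $\{0<\re z<a\}$, and $df=0$ on its other edges.
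\end{lemma}

\begin{proof}
Set $\rho$ to zero on those other edges. Let $f(x)$ be the smaller of $1$ and the $\rho$-distance in $H$ from $x$ to the vertices in $\{\re z\le0\}$. Only the value on $\{\re z\ge a\}$ needs checking. On a walk from the left half-plane to the right one, take the first edge that meets $\{\re z\ge a\}$ and the last earlier edge that meets $\{\re z\le0\}$. The edges between them lie in $\{0<\re z<a\}$ and form a walk in $\Ga(R)_n^\delta$.
\end{proof}

\begin{definition}
Let $Q$ be a closed square with sides parallel to the axes. Maps $U_n:V_n\cap Q\to\C$ are {\sf coordinates} on $Q$ if $\max_x|U_n(x)-x|\to0$ and
\begin{equation}\label{eq:coord}
\sum_{e\subset Q}\sigma(e)\psi(x_e)\ip{v}{dU_n(e)}^2\longrightarrow|v|^2\int_Q\psi\,dA
\end{equation}
for every vector $v$ and every continuous function $\psi$.
\end{definition}

By polarization, \eqref{eq:coord} implies that for continuous $\psi$ and continuous vector fields $\omega$,
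\begin{equation}\label{eq:coord2}
\begin{split}
\sum_{e\subset Q}\sigma(e)\ip{\omega(x_e)}{dU_n(e)}^2&\longrightarrow\int_Q|\omega|^2\,dA,\\
\sum_{e\subset Q}\sigma(e)\psi(x_e)|dU_n(e)|^2&\longrightarrow2\int_Q\psi\,dA.
\end{split}
\end{equation}
We also note a consequence of $\max_x|U_n(x)-x|\to0$ alone. If $R^\delta\subset Q$ and $n$ is large, then
\begin{equation}\label{eq:cross}
\text{every walk in $\Ga(R)_n^\delta$ has $|\ip{v}{dU_n}|$-length at least $a-3\delta$.}
\end{equation}

\begin{proposition}\label{prop:coord}
A consistent scheme has coordinates on every square $Q$.
\end{proposition}

\begin{proof}
Let $Q$ have side $L$, with its left side on $\{\re z=s\}$. Cut $Q$ into $k$ equal vertical strips. The horizontal crossings of each strip have modulus $k$. So for some $\delta$ and all large $n$, each of the corresponding families of walks has an admissible density of energy at most $k+1$. Apply Lemma \ref{lem:potential} to each strip, with $H$ the part of $G_n$ in $Q$. We get functions $f_1,\dots,f_k$ whose differentials have disjoint supports. Then $u\defeq s+(L/k)\sum_jf_j$ satisfies
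\[
|u(x)-\re x|\le L/k,\qquad\sum_{e\subset Q}\sigma(e)\,du(e)^2\le L^2(1+1/k).
\]
Let $k$ grow slowly with $n$, and treat $\im x$ in the same way. This gives maps $U_n$ with $\max_x|U_n(x)-x|\to0$ and $\limsup_n\sum_{e\subset Q}\sigma|dU_n|^2\le2L^2$.

Let $\Lambda$ be any subsequential weak limit of the matrix-valued measures that place the mass $\sigma(e)\,dU_n(e)\otimes dU_n(e)$ at $x_e$. For a unit vector $v$, put $\Lambda_v\defeq\ip{v}{\Lambda v}$. If $R$ is a rectangle with direction $v$ in the interior of $Q$, then \eqref{eq:cross} and consistency give $\Lambda_v(\overline{R^\delta})\ge(a-3\delta)^2b/a$ for small $\delta$. Hence $\Lambda_v(R)\ge ab$. Every relatively open subset of $Q$ is filled, up to area zero, by disjoint rectangles of this kind. So $\Lambda_v\ge dA$ on $Q$ for every unit vector $v$. But $\Lambda_v(Q)+\Lambda_{iv}(Q)$ is the trace of $\Lambda(Q)$, which is at most $2L^2$. Therefore $\Lambda_v=dA$, and \eqref{eq:coord} follows.
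\end{proof}

\subsection{Reciprocal figures}
Write $e^l$ and $e^r$ for the faces to the left and right of an edge $e$.

\begin{proposition}\label{prop:reciprocal}
Suppose a scheme has maps $U_n$ on its vertices and $W_n$ on its faces such that
\begin{equation}\label{eq:reciprocal}
W_n(e^l)-W_n(e^r)=i\,\sigma(e)\,dU_n(e)\qquad\text{for every edge }e.
\end{equation}
Suppose also that $|U_n(x)-x|$, and the distance from the value of $W_n$ on a face to any point of that face, tend to zero uniformly. Then the scheme is consistent, and the $U_n$ are coordinates on every square.
\end{proposition}

\begin{proof}
The hypotheses are invariant under rotations and translations, so consider $R=[0,a]\times[0,b]$. Put $u=\re U_n$ and $w=\im W_n$. Let $\alpha$ and $\beta$ be the nearest-point maps from $\R$ onto $[0,a]$ and $[0,b]$, and define
\[
J(e)\defeq\beta(w(e^l))-\beta(w(e^r)).
\]
By \eqref{eq:reciprocal}, $J(e)$ lies between $0$ and $\sigma(e)\,du(e)$. The flow $J$ is divergence-free, because its sum around a vertex telescopes. The edges with $J\ne0$ form a subgraph $H$ lying within $o(1)$ of the strip $\{0\le\im z\le b\}$. We claim that
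\begin{equation}\label{eq:flux}
\sum_eJ(e)\,df(e)=b
\end{equation}
for every $f$ on $V(H)$ that equals $0$ far to the left and $1$ far to the right. Two such functions differ at finitely many vertices, so they give the same sum. If $f$ is the indicator of $\{\re z>s\}$ for a generic $s$, the sum is the total change of $\beta\circ w$ as one moves up the line $\{\re z=s\}$. That change is $b$, as claimed.

Taking $f=(\alpha\circ u)/a$, we get $\sum_eJ\,d(\alpha\circ u)=ab$. Each term lies between $0$ and $\sigma\,du^2$. Except within $o(1)$ of $\partial R$, it equals $\sigma\,du^2$ inside $R$ and vanishes outside. Applying this to slightly smaller and slightly larger rectangles gives $\sum_{x_e\in R}\sigma\,du^2\to ab$. Since $R$ was arbitrary, \eqref{eq:coord} holds. Now \eqref{eq:cross} gives $\uMod(\Ga(R))\le b/a$.

Conversely, let $\rho$ be admissible for $\Ga(R)_n^\delta$, and take $f$ from Lemma \ref{lem:potential}. By \eqref{eq:flux} and the Cauchy--Schwarz inequality,
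\[
b\le\sum_{df(e)\ne0}\sigma(e)\rho(e)|du(e)|\le\cE(\rho)^{1/2}\,(ab+o(1))^{1/2}.
\]
So $\lMod(\Ga(R))\ge b/a$.
\end{proof}

\begin{example}[Delaunay schemes]\label{ex:delaunay}
Let $V_n$ be a locally finite set that meets every disc of radius $r_n$, where $r_n\to0$. Let $G_n$ be its Delaunay subdivision, whose faces are convex polygons inscribed in empty circles. Let $\sigma(e)$ be the length of the dual Voronoi edge divided by the length of $e$. Proposition \ref{prop:reciprocal} applies, with $U_n$ the identity and $W_n$ the circumcenter. We call this a {\sf Delaunay scheme}. The square grid with $\sigma\equiv1$ is a special case. The proposition applies in the same way to orthodiagonal maps that cover the plane and have mesh tending to zero.
\end{example}

\section{Upper bounds for limiting modulus}

This section is devoted to the following estimate.

\begin{theorem}\label{thm:upper}
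Let the scheme be consistent and let $\Ga$ be regular. If $\omega$ and $h\ge0$ are in $L^2$, and $|\ip{\omega(x)}{v}|+h(x)|v|$ is weakly admissible for $\Ga$, then
\[
\uMod(\Ga)^{1/2}\le\|\omega\|+\sqrt2\,\|h\|.
\]
\end{theorem}

Its proof rests on a lemma that makes densities continuous and stable under small perturbations of the curves.

\begin{lemma}\label{lem:approx}
Let $\Ga$ be regular, let $F_0$ be a continuous Finsler density, and let $h\in L^2$ be a density such that $F_0+h|v|$ is weakly admissible. For every $\eps\in(0,1)$ there are $\delta\in(0,1)$ and a continuous, compactly supported density $h'$ with these properties: $\|h'\|\le\|h\|+\eps$, $h'$ has a positive lower bound on the neighborhood $K^2$, and $F_0+h'|v|$ gives length at least $1-\eps$ to every rectifiable curve in $\Ga^\delta$.
\end{lemma}

\begin{proof}
Add to $h$ a density of small norm that gives infinite length to the exceptional curves. By the Vitali--Carath\'eodory theorem, the sum has a lower semicontinuous majorant with nearly the same norm. This majorant is an increasing limit of continuous, compactly supported densities. Add to each of them one small continuous cutoff that equals $c>0$ on $K^2$. We obtain an increasing sequence $h_k$ with $\|h_k\|\le\|h\|+\eps$, such that the limit of $F_k\defeq F_0+h_k|v|$ is admissible.

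Suppose that for every $k\ge2$ there is a rectifiable $\ga_k\in\Ga^{1/k}$ with $\ell_{F_k}(\ga_k)<1-\eps$. These curves have Euclidean length at most $1/c$. Parametrized with constant speed, they have a uniformly convergent subsequence. Its limit $\ga$ is rectifiable, and lies in $\Ga$ because $\Ga$ is closed. The derivatives converge weakly, and $F_j$ is continuous and convex in $v$. So, along the subsequence,
\[
\ell_{F_j}(\ga)\le\liminf_k\ell_{F_j}(\ga_k)\le1-\eps\qquad\text{for every }j.
\]
Letting $j\to\infty$ contradicts admissibility. Hence $h'=h_k$ and $\delta=1/k$ work for some $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose a continuous field $\omega'$ with $\|\omega-\omega'\|\le\eps$. Apply Lemma \ref{lem:approx} to $F_0=|\ip{\omega'}{v}|$ and the density $h+|\omega-\omega'|$, and put $F=F_0+h'|v|$. Take coordinates $U_n$ on a square $Q\supset K^2$. For an edge $e\subset Q$ from $x$ to $y$, let $\rho_n(e)$ be the $F$-length of the segment from $U_n(x)$ to $U_n(y)$. Put $\rho_n=0$ on the other edges.

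The $\rho_n$-length of a walk in $\Ga_n^{\delta/2}$ is the $F$-length of the polygon through the images of its vertices. For large $n$ this polygon lies in $\Ga^\delta$, so $\rho_n/(1-\eps)$ is admissible for $\Ga_n^{\delta/2}$. Moreover, uniformly in $e$,
\[
\rho_n(e)\le|\ip{\omega'(x_e)}{dU_n(e)}|+(h'(x_e)+o(1))\,|dU_n(e)|.
\]
By \eqref{eq:coord2} and Minkowski's inequality, $\limsup_n\cE(\rho_n)^{1/2}\le\|\omega'\|+\sqrt2\,\|h'\|$. Now let $\eps\to0$.
\end{proof}

\section{Lower bounds and Finsler densities}\label{sec:lower}

We now go in the other direction and turn discrete densities into continuous ones. It will be important to keep track of the directions of the edges.

Fix a consistent scheme, a regular family $\Ga$, a number $\delta\in(0,1)$, and coordinates $U_n$ on a square $Q\supset K^2$. Let $\theta_e\in\Theta$ be the direction of $dU_n(e)$, chosen arbitrarily if this vector is zero. Suppose that, along a subsequence, $\rho_n$ is admissible for $\Ga_n^\delta$, vanishes on edges not contained in $Q$, and has bounded energy. Consider the following measures on $Q$ and on $Q\times\Theta$, where $\mathbf D$ denotes a unit point mass:
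\[
\mu_n\defeq\sum_e\sigma(e)\rho_n(e)^2\,\mathbf D_{x_e},\qquad
\tau_n\defeq\sum_{e\subset Q}\sigma(e)\rho_n(e)|dU_n(e)|\,\mathbf D_{(x_e,\theta_e)}.
\]
Their masses are bounded, by \eqref{eq:coord2} and the Cauchy--Schwarz inequality. Pass to a further subsequence along which they converge weakly to $\mu$ and $\tau$. For a vector $v$, put $\tau_v(B)\defeq\int_{B\times\Theta}|\ip{v}{\theta}|\,d\tau$. For $0<\eps<\delta/4$, define
\begin{equation}\label{eq:Fg}
F(x,v)\defeq(\tau_v*\varphi_\eps)(x),\qquad g(x)\defeq(\mu*\varphi_\eps)(x)^{1/2}.
\end{equation}
Then $F$ is a continuous Finsler density, $\|g\|^2=\lim_n\cE(\rho_n)$, and
\begin{equation}\label{eq:Fsum}
F(x,v)=\lim_n\sum_{e\subset Q}\sigma(e)\rho_n(e)\,|\ip{v}{dU_n(e)}|\,\varphi_\eps(x-x_e).
\end{equation}

\begin{theorem}\label{thm:lower}
The Finsler density $F$ is admissible for $\Ga$. It satisfies $F(x,v)\le g(x)|v|$ and, for every finite measure $\nu$ on the unit circle,
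\begin{equation}\label{eq:key}
\int F(x,v)\,d\nu(v)\le\sqrt2\,g(x)\,\max_{\theta\in\Theta}\int|\ip{v}{\theta}|\,d\nu(v).
\end{equation}
If all curves of $\Ga$ are closed, it is enough that $\rho_n$ be admissible for the closed walks in $\Ga_n^\delta$.
\end{theorem}

The main step is to find short crossings of rectangles. We do this with a first variation, in the spirit of Beurling's criterion.

\begin{lemma}\label{lem:crossing}
Let $R$ be a rectangle in the interior of $Q$, and let $\eta>0$. For large $n$ in the subsequence, $\Ga(R)_n^\eta$ contains a walk of $\rho_n$-length at most $\tau_v(R)/b+o(1)$.
\end{lemma}

\begin{proof}
Suppose that, for infinitely many $n$, every walk in $\Ga(R)_n^\eta$ has $\rho_n$-length at least $\lambda\ge0$. The same is then true for all smaller $\eta$. For $t>0$, consider the density $|\ip{v}{dU_n}|+t\rho_n$ on the edges in $R^\eta$. By \eqref{eq:cross} it gives each of these walks length at least $a-3\eta+t\lambda$. Expanding its energy, and using \eqref{eq:coord} and consistency, we get
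\[
(a-3\eta+t\lambda)^2\,\frac ba\le\operatorname{area}(R^\eta)+2t\,\tau_v(\overline{R^\eta})+t^2\mu(Q).
\]
Let $\eta\to0$ and cancel $ab$ from both sides. Then divide by $2t$ and let $t\to0$. The result is $\lambda b\le\tau_v(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The Cauchy--Schwarz inequality in \eqref{eq:Fsum}, together with \eqref{eq:coord}, gives $F(x,v)\le g(x)|v|$. The left side of \eqref{eq:key} is at most the stated maximum times
\[
\lim_n\sum_{e\subset Q}\sigma(e)\rho_n(e)|dU_n(e)|\,\varphi_\eps(x-x_e).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:coord2}, this limit is at most $\sqrt2\,g(x)$.

It remains to prove admissibility. Let $\ga\in\Ga$ be rectifiable. Inscribe a polygon $P$ in $\ga$, with vertices $p_0,\dots,p_k$, so that consecutive vertices are distinct and the arcs of $\ga$ between them have diameter at most $\delta/4$. Let $w>0$ be less than one seventh of the shortest side. Let $R_j$ be the rectangle of width $w$ whose axis is the side from $p_{j-1}$ to $p_j$, and let $v_j$ be its direction. The {\sf frame} at a point $p$ consists of the four rectangles
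\[
p+i^l\big([-4w,4w]\times[2w,3w]\big),\qquad l=0,1,2,3,
\]
each directed along its long side.

Fix $z$ with $|z|\le\eps$. Apply Lemma \ref{lem:crossing}, with $\eta=w/4$, to each $R_j+z$ and to the rectangles of the frames at the points $p_j+z$. In a frame, neighboring crossings intersect. Since $G_n$ is a plane graph, they share a vertex. So the four crossings form a connected subgraph $C_j$ inside the disc of radius $6w$ about $p_j+z$, and $C_j$ contains a loop that winds once around the concentric disc of radius $w$. The crossing of $R_j+z$ starts inside one such small disc and ends inside the next, so it meets both $C_{j-1}$ and $C_j$.

For each $j$ in turn, follow the crossing of $R_j+z$ from $C_{j-1}$ to $C_j$, and then a simple path in $C_j$ to the start of the next piece. If $\ga$ is closed, take $C_k=C_0$ and close the walk there. The $j$th piece stays at distance less than $\eps+\delta/4+6w<3\delta/4$ from $p_{j-1}$, while the $j$th arc of $\ga$ stays within $\delta/4$ of that point. So the walk belongs to $\Ga_n^\delta$ and has $\rho_n$-length at least $1$. Letting $n\to\infty$, we obtain
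\[
1\le\frac1w\sum_{j=1}^k\tau_{v_j}(R_j+z)+\frac4w\sum_{j=0}^k\tau\big(\{y:|y-p_j-z|\le6w\}\times\Theta\big).
\]
Integrate against $\varphi_\eps(z)\,dA(z)$. Each term of the second sum has integral $O(w^2)$, so
\[
1\le\frac1w\sum_{j=1}^k\int_{R_j}F(x,v_j)\,dA(x)+O(w).
\]
Letting $w\to0$ gives $\ell_F(P)\ge1$. Finally, $F$ is convex in $v$ and uniformly continuous in $x$, so $\ell_F(P)\le\ell_F(\ga)+o(1)$ as the polygon is refined.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
The upper bound is Theorem \ref{thm:upper} with $\omega=0$ and $h=\rho^*$. For the lower bound, take $\delta$ small and let $\rho_n$ be extremal for $\Ga_n^\delta$, along a subsequence that realizes the lower limit. Then
\begin{equation}\label{eq:gnorm}
\|g\|^2=\liminf_n\Mod_{G_n}(\Ga_n^\delta),
\end{equation}
and $g$ is admissible for $\Ga$ by Theorem \ref{thm:lower}.
\end{proof}

We can now return to the antipodal curves of Example \ref{ex:ant}.

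\begin{proof}[Proof of Theorem \ref{thm:optimal}(i)]
The density $\rho_0(x)=2/(1+|x|^2)$ makes the unit disc $D$ a unit hemisphere, of area $2\pi$. A uniformly random great circle meets the hemisphere in a curve $\ga\in\Ga_{\rm ant}$ of spherical length $\pi$. By rotation invariance, the tangent vector at a uniformly random point of $\ga$ is uniformly distributed over the unit tangent vectors of the hemisphere. Hence, if $F$ is admissible and $\bar F(x)$ is the mean of $F(x,v)$ over $|v|=1$,
\[
1\le\mathbb E\,\ell_F(\ga)=\frac12\int_D\bar F\rho_0\,dA\le\sqrt{\frac\pi2}\;\|\bar F\|.
\]
For ordinary densities this says $\Mod(\Ga_{\rm ant})\ge2/\pi$, and $\rho_0/\pi$ on $D$ gives equality. Now take $F$ and $g$ as in \eqref{eq:gnorm}. The mean of $|\ip{v}{\theta}|$ over unit vectors $v$ is $2/\pi$ for every $\theta$. So \eqref{eq:key} gives
\begin{equation}\label{eq:mean}
\bar F\le\frac{2\sqrt2}{\pi}\,g.
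\end{equation}
Therefore $\|g\|^2\ge\frac{\pi^2}{8}\cdot\frac2\pi=\frac\pi4$ for every small $\delta$.
\end{proof}

\section{Calibrated families}\label{sec:calibrated}

\subsection{The criterion}
To show that calibration is necessary, we use networks adapted to the family. Tile the plane by congruent half-open squares, and call their boundaries {\sf seams}. A {\sf patchwork} is a unit vector field $\zeta$ that is constant on each square. Its scheme is the Delaunay scheme whose vertices in each square are the points of the lattice $\frac1n\zeta\Z^2$ lying in that square. Outside an $O(1/n)$-neighborhood of the seams, this network is a square grid with edges parallel to $\zeta$ and $i\zeta$.

\begin{lemma}\label{lem:patch}
Suppose that $\lMod(\Ga)=\Mod(\Ga)$ for the scheme of a patchwork $\zeta$. Then there are densities $a_1,a_2$ with $a_1^2+a_2^2=(\rho^*)^2$ almost everywhere, such that
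\[
F_\zeta(x,v)\defeq a_1(x)|\ip{v}{\zeta(x)}|+a_2(x)|\ip{v}{i\zeta(x)}|
\]
is weakly admissible for $\Ga$.
\end{lemma}

\begin{proof}
Use the identity as coordinates. Take $F_k$ and $g_k$ as in \eqref{eq:gnorm}, for parameters $\delta_k,\eps_k\downarrow0$. Then $\|g_k\|^2\to\Mod(\Ga)$, so $g_k\to\rho^*$ in $L^2$ by \eqref{eq:pyth}. Put $a_{1,k}(x)=F_k(x,\zeta(x))$ and $a_{2,k}(x)=F_k(x,i\zeta(x))$. By the triangle inequality, $a_{1,k}|\ip{v}{\zeta}|+a_{2,k}|\ip{v}{i\zeta}|$ dominates $F_k$, so it is admissible.

Suppose $x$ is farther than $\eps_k$ from the seams. For large $n$, the sums \eqref{eq:Fsum} for $v=\zeta(x)$ and $v=i\zeta(x)$ involve disjoint sets of edges. Applying the Cauchy--Schwarz inequality to each gives $a_{1,k}^2+a_{2,k}^2\le g_k^2$ at $x$. At the other points we still have $a_{1,k}^2+a_{2,k}^2\le2g_k^2$. The integral of $g_k^2$ over those points tends to zero, because $g_k$ converges in $L^2$ and the seams have area zero. Therefore
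\[
\limsup_k\big(\|a_{1,k}\|^2+\|a_{2,k}\|^2\big)\le\Mod(\Ga).
\]
Let $(a_1,a_2)$ be a subsequential weak limit. By Mazur's lemma and Fuglede's lemma, $F_\zeta$ is weakly admissible. Then so is $(a_1^2+a_2^2)^{1/2}$. Its squared norm is at most $\Mod(\Ga)$, so it equals $\rho^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Theorem \ref{thm:upper} with $h=0$ and Theorem \ref{thm:bounds} show that (i) implies (ii). Delaunay schemes are consistent, so (ii) implies (iii).

Assume (iii). Then Lemma \ref{lem:patch} applies to every patchwork, and each $F_\zeta(x,v)$ is at most $\rho^*(x)|v|$ for almost every $x$. Let $F$ be the average of finitely many $F_\zeta$. The density $\max_{|v|=1}F(x,v)$ is weakly admissible and at most $\rho^*$, so it equals $\rho^*$ almost everywhere. Hence, at almost every $x$ with $\rho^*(x)>0$, a single unit vector $\xi$ satisfies $F_\zeta(x,\xi)=\rho^*(x)$ for all these $\zeta$. By the equality case of the Cauchy--Schwarz inequality, the coefficients of each $F_\zeta$ at $x$ are
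\begin{equation}\label{eq:coeff}
a_1=\rho^*\,|\ip{\xi}{\zeta}|,\qquad a_2=\rho^*\,|\ip{\xi}{i\zeta}|.
\end{equation}

Apply this first to the constant patchworks $1$ and $e^{i\pi/4}$, and write $\xi=e^{it}$. By \eqref{eq:coeff}, their coefficients determine $\cos2t$ and $\sin2t$. So they determine $\xi(x)$ up to sign, and we may choose $t(x)\in[0,\pi)$ to be a Borel function. Put $t=0$ where it has not been defined. Adding any third patchwork to these two shows that \eqref{eq:coeff} holds almost everywhere for every patchwork, with this same field $\xi$.

Put $\omega=\rho^*\xi$. Since $|\ip{\xi}{i\zeta}|\le|\xi-\zeta|$, we get from \eqref{eq:coeff}
\[
F_\zeta(x,v)\le|\ip{\omega(x)}{v}|+2\rho^*(x)\,|\xi(x)-\zeta(x)|\,|v|.
\]
Averaging $t$ over dyadic squares gives patchworks $\zeta_k$ that tend to $\xi$ almost everywhere. Then $\rho^*|\xi-\zeta_k|\to0$ in $L^2$. By Fuglede's lemma $|\ip{\omega}{v}|$ is weakly admissible, which proves (i).
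\end{proof}

\subsection{Homotopy families}
Let $\Omega$ be a bounded domain whose boundary consists of finitely many disjoint analytic Jordan curves. Let $\ga_1,\dots,\ga_k$ be disjoint Jordan curves in $\Omega$, none contractible and no two freely homotopic. Let $\Ga$ be the family of closed curves in $\overline\Omega$ that are freely homotopic to some $\ga_j$. This family is regular.

We quote two classical results. By the theorem of Jenkins and Strebel (\cite{jenkins}, \cite[\S21]{strebel}), the extremal density of $\Ga$ is $|q|^{1/2}$ on $\overline\Omega$, and it is admissible. Here $q\,dz^2$ is a holomorphic quadratic differential for which the boundary is horizontal, and whose regular horizontal trajectories are closed and homotopic to curves among the $\ga_j$. Also, a closed geodesic of $|q|^{1/2}|dz|$ minimizes both $\int|\re(\sqrt q\,dz)|$ and $\int|\im(\sqrt q\,dz)|$ in its free homotopy class (\cite[\S24]{strebel}, applied on the double of $\Omega$).

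\begin{corollary}\label{cor:js}
The family $\Ga$ is calibrated. For any consistent scheme, let $\Ga_n$ be the family of closed walks of $G_n$ that belong to $\Ga$, and let $\rho_n$ be its extremal density. Then $\Mod_{G_n}(\Ga_n)\to\Mod(\Ga)$, and the measures $\sum_e\sigma(e)\rho_n(e)^2\,\mathbf D_{x_e}$ converge weakly to $|q|\,dA$ on $\overline\Omega$.
\end{corollary}

\begin{proof}
Each $\ga_j$ can be moved off the core curves of the cylinders of $q$, and then into the union of $\partial\Omega$ and the critical trajectories. There $\im(\sqrt q\,dz)$ vanishes. So a shortest curve in the class of $\ga_j$ consists of horizontal arcs. On it, $\int|\re(\sqrt q\,dz)|$ equals the length, which is at least $1$. Since this curve minimizes that integral, $|\re(\sqrt q\,v)|$ is admissible. Thus $\Ga$ is calibrated by the complex conjugate of a Borel branch of $\sqrt q$ on $\overline\Omega$. As $\Ga_n\subset\Ga_n^\delta$, Theorem \ref{thm:criterion} gives $\limsup_n\Mod_{G_n}(\Ga_n)\le\Mod(\Ga)$.

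Let $\Omega'$ be $\Omega$ with thin collars removed, and let $\Ga'$ be the corresponding family. Then $\Mod(\Ga')\to\Mod(\Ga)$ as the collars shrink, because the two domains are related by diffeomorphisms that are $C^1$-close to the identity. For small $\delta$, every closed walk in $(\Ga')_n^\delta$ belongs to $\Ga_n$.

Let $\mu$ be a subsequential limit of the measures in the statement. By the last part of Theorem \ref{thm:lower}, $g_\eps=(\mu*\varphi_\eps)^{1/2}$ is admissible for $\Ga'$ when $\eps$ is small. Hence $\mu$ has total mass $\Mod(\Ga)$. By \eqref{eq:pyth}, both $g_\eps$ and the extremal density $\rho^*$ of $\Ga$ lie within $(\Mod(\Ga)-\Mod(\Ga'))^{1/2}$ of the extremal density of $\Ga'$. So $g_\eps\to\rho^*$ in $L^2$ as $\eps\to0$, and $\mu=(\rho^*)^2\,dA$.
\end{proof}

\section{The limit on generalized Penrose tilings}\label{sec:grids}

\subsection{Multigrids}
For $N\ge2$ put $\theta_j=e^{i\pi j/N}$, $0\le j<N$. Draw the lines $\{x:n\ip{x}{\theta_j}-c_j\in\Z\}$, with shifts $c_j\in[0,1)$ chosen so that no three lines meet. They cut the plane into convex cells of diameter $O(1/n)$, uniformly in $N$. Place a vertex inside each cell, and join adjacent cells through the midpoint of their common side. Give that edge the conductance
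\[
\sigma(e)\defeq\frac{Nn}{2}\times(\text{length of the common side}).
\]
The {\sf $N$-grid scheme} keeps $N$ fixed as $n\to\infty$. The {\sf $\infty$-grid scheme} takes $N=n$.

The integers $k_j(x)=\lfloor n\ip{x}{\theta_j}-c_j\rfloor$ are constant on each open cell. Every edge changes exactly one of them, by $\pm1$. Define
\[
U_n(x)\defeq\frac{2}{Nn}\sum_jk_j(x)\,\theta_j.
\]
Since $\frac2N\sum_j\ip{x}{\theta_j}\theta_j=x$, we have $|U_n(x)-x|\le4/n$. Each face of the network surrounds one crossing point of the lines, which we take as the value of $W_n$. Then \eqref{eq:reciprocal} holds. So all these schemes are consistent, with coordinates $U_n$. For $N=2$ the network is the square grid. For $N=5$, the map $U_n$ draws it as a tiling by Penrose rhombs \cite{debruijn}.

\subsection{The limit}
Let $m_N$ be the measure on $\Theta$ with mass $2/N$ at each $\theta_j$, and let $m_\infty$ be the uniform measure of total mass $2$. On an edge, $\sigma|dU_n|^2$ is $2/(Nn)$ times the length of the side it crosses, and parallel lines are $1/n$ apart. Hence, in the $N$-grid scheme with $2\le N\le\infty$,
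\begin{equation}\label{eq:directions}
\sum_e\sigma(e)|dU_n(e)|^2\,\psi(x_e,\theta_e)\longrightarrow\iint\psi\,dm_N\,dA
\end{equation}
for every continuous $\psi$ with compact support. For a function $\alpha\ge0$ on $\C\times\Theta$, put
\[
F_\alpha(x,v)\defeq\int\alpha(x,\theta)\,|\ip{v}{\theta}|\,dm_N(\theta),\qquad\|\alpha\|^2\defeq\iint\alpha^2\,dm_N\,dA.
\]
Let $M_N(\Ga)$ be the infimum of $\|\alpha\|^2$ over continuous, compactly supported $\alpha\ge0$ for which $F_\alpha$ is admissible.

\begin{theorem}\label{thm:grid}
For $2\le N\le\infty$ and every regular family $\Ga$, the $N$-grid scheme satisfies
\[
\lMod(\Ga)=\uMod(\Ga)=M_N(\Ga)\le C_N\Mod(\Ga),
\]
where $C_N=\frac{N^2}{2}\tan^2\frac{\pi}{2N}$ for finite $N$, and $C_\infty=\frac{\pi^2}{8}$.
\end{theorem}

For example, $C_2=2$, $C_3=3/2$ and $C_5\approx1.32$. The formula for $N=2$ is the counterpart, for modulus, of the limit found in \cite{bc}.

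\begin{proof}
Let $s$ be the minimum of $\int|\ip{v}{\theta}|\,dm_N$ over unit vectors $v$. For $N=\infty$ it is $4/\pi$. For finite $N$, the integral is a concave function of the angle of $v$ between consecutive directions perpendicular to the $\theta_j$. So
\[
s=\frac2N\sum_j\sin\frac{\pi j}{N}=\frac2N\cot\frac{\pi}{2N}.
\]
In both cases $C_N=2/s^2$. Take $h'$ from Lemma \ref{lem:approx}, with $F_0=0$ and $h=\rho^*$. Then $\alpha(x,\theta)=h'(x)/((1-\eps)s)$ makes $F_\alpha$ admissible. Letting $\eps\to0$ gives $M_N(\Ga)\le C_N\Mod(\Ga)$.

Next we prove $M_N(\Ga)\le\lMod(\Ga)$. Take $\tau$, $F$ and $g$ as in \eqref{eq:gnorm}. By \eqref{eq:directions} and the Cauchy--Schwarz inequality, $|\int\psi\,d\tau|\le\|g\|\,\|\psi\|$ for continuous $\psi$ with compact support. So $d\tau=\alpha\,dm_N\,dA$ with $\alpha\ge0$ and $\|\alpha\|\le\|g\|$. Thus $F=F_{\alpha*\varphi_\eps}$, where the convolution is in $x$. Approximate $\alpha$ in $L^2$ by a continuous, compactly supported $\alpha'\ge0$. Then
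\[
|F(x,v)-F_{\alpha'*\varphi_\eps}(x,v)|\le\|\varphi_\eps\|\,\|\alpha-\alpha'\|\,|v|.
\]
Since $F$ is admissible, adding a small multiple of a fixed cutoff to $\alpha'*\varphi_\eps$ yields a competitor for $M_N(\Ga)$. Letting $\alpha'\to\alpha$ gives $M_N(\Ga)\le\|g\|^2$, and we then let $\delta\to0$.

Finally we prove $\uMod(\Ga)\le M_N(\Ga)$. Let $\alpha_0$ be a competitor for $M_N(\Ga)$. Apply Lemma \ref{lem:approx} with $F_0=F_{\alpha_0}$ and $h=0$, and put $\alpha=\alpha_0+h'/s$. Then $F_\alpha$ gives length at least $1-\eps$ on $\Ga^\delta$, and $\alpha$ has a positive lower bound over $K^2$. Define
\[
\rho_n(e)\defeq\alpha(x_e,\theta_e)\,|dU_n(e)|.
\]
By \eqref{eq:directions}, $\cE(\rho_n)\to\|\alpha\|^2$.

Choose $r<\delta/8$ so small that $\alpha(x',\theta)\ge(1-\eps)\alpha(x'',\theta)$ whenever $x',x''\in K^2$ are within $4r$ of each other. Given a walk in $\Ga_n^{\delta/2}$, mark its first vertex. Then repeatedly mark the first later vertex at distance at least $r$ from the previous mark. For large $n$, the polygon through the marks is within $4r$ of the walk, so it lies in $\Ga^\delta$.

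Between consecutive marks $x$ and $y$, the walk changes $k_j$ at least $n|\ip{y-x}{\theta_j}|-1$ times. So for any $x''$ on the segment $[x,y]$, the $\rho_n$-length of this piece is at least
\[
(1-\eps)\,\frac2N\sum_j\alpha(x'',\theta_j)\Big(|\ip{y-x}{\theta_j}|-\frac1n\Big),
\]
where $N$ stands for $n$ in the $\infty$-grid scheme. Since $|y-x|\ge r$, this is at least $(1-2\eps)F_\alpha(x'',y-x)$ for large $n$, uniformly over all pieces. Averaging over $x''$ and summing over the pieces, we find that the walk has $\rho_n$-length at least $(1-2\eps)(1-\eps)$. Letting $\eps\to0$ gives $\uMod(\Ga)\le\|\alpha_0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(ii)]
Use the $\infty$-grid scheme. By Theorem \ref{thm:grid}, only the conformal invariance of $M_\infty$ remains. Let $f$ be conformal and one-to-one near $K$. Given a competitor $\alpha$ for $f(\Ga)$, cut it off near $f(K)$ and form $|f'(x)|\,\alpha\big(f(x),\theta f'(x)/|f'(x)|\big)$. Because $m_\infty$ is rotation invariant, this pullback preserves lengths and the norm. So $M_\infty(\Ga)\le M_\infty(f(\Ga))$, and the same argument applies to $f^{-1}$.
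\end{proof}

\section{Further examples}

\subsection{Via curves}
The via families of \cite{adgp} have a classical continuous counterpart, see \cite[Chapter 4]{ahl}. Let $T$ be an equilateral triangle of altitude $1$, and let $\Ga$ be the family of curves in $T$ that visit all three sides. From any point of one side, the distances to the other two sides add up to $1$. So the indicator of $T$ is admissible, and $\Mod(\Ga)\le1/\sqrt3$.

Choose a uniformly random point of $\partial T$, and let $\ga$ consist of the perpendiculars from it to the other two sides. If $v_1,v_2,v_3$ are the unit normals of the sides, then every admissible $F$ satisfies
\[
1\le\mathbb E\,\ell_F(\ga)=\frac1{\sqrt3}\int_T\sum_{j=1}^3F(x,v_j)\,dA.
\]
For ordinary densities, the Cauchy--Schwarz inequality now gives $\Mod(\Ga)=1/\sqrt3$. But $\max_\theta\sum_j|\ip{v_j}{\theta}|=2$, so for the $F$ of \eqref{eq:Fg} inequality \eqref{eq:key} bounds the sum by $2\sqrt2\,g$ rather than $3g$. Hence every consistent scheme has $\lMod(\Ga)\ge\frac98\Mod(\Ga)$.

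\subsection{Networks with crossing edges}
Allowing edges to cross does not improve the constant $\pi^2/8$.

\begin{proposition}
For $L>1$, let $\Ga$ be the family of curves in $[0,L]^2$ whose endpoints are at least $1$ apart. For every consistent scheme, even if its edges are allowed to cross,
\[
\lMod(\Ga)\ge\frac{\pi^2}{8}\Big(1-\frac1L\Big)^4\Mod(\Ga).
\]
\end{proposition}

\begin{proof}
Planarity was not used in Proposition \ref{prop:coord}, Theorem \ref{thm:upper}, Lemma \ref{lem:crossing} or \eqref{eq:key}. Take $F$ and $g$ as in \eqref{eq:gnorm}. Let $S$ be a unit segment in the square, and let $R$ be the rectangle with axis $S$ and small width $w$. For $|z|\le\eps$ and small $\eta$, every walk in $\Ga(R+z)_n^\eta$ is within $\delta$ of a curve in $S$ joining its endpoints. Lemma \ref{lem:crossing} therefore gives $\tau_v(R+z)\ge w$. Averaging over $z$ and letting $w\to0$, we get $\ell_F(S)\ge1$.

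Now average over the direction of $S$, and integrate over midpoints in $[\frac12,L-\frac12]^2$. By \eqref{eq:mean},
\[
(L-1)^2\le\int_{[0,L]^2}\bar F\,dA\le\frac{2\sqrt2}{\pi}\,L\,\|g\|.
\]
Since $\Mod(\Ga)\le L^2$, the claim follows.
\end{proof}

\subsection{Vertex-modulus}
Let $G_n$ have vertex set $n^{-2}\Z^2$, with a straight edge between any two vertices at distance at most $1/n$. Now put the density $\rho$ on the vertices. The length of a walk is the sum of $\rho$ over the vertices it visits, counted with multiplicity, and the energy is $n^{-2}\sum_x\rho(x)^2$.

\begin{proposition}
For this vertex-modulus, $\lMod(\Ga)=\uMod(\Ga)=\Mod(\Ga)$ for every regular family $\Ga$.
\end{proposition}

\begin{proof}
Take $h'$ and $\delta$ from Lemma \ref{lem:approx}, with $F_0=0$ and $h=\rho^*$. In a walk of $\Ga_n^\delta$, an edge leaving $x$ has $h'$-length at most $(1+o(1))h'(x)/n$. So $h'/((1-2\eps)n)$ is admissible for large $n$. Its energy tends to $\|h'\|^2/(1-2\eps)^2$, which gives $\uMod(\Ga)\le\Mod(\Ga)$.

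Conversely, take $\delta$ small and let $\rho_n$ be extremal for $\Ga_n^\delta$. Let $f_n(z)$ be $n$ times the value of $\rho_n$ at a vertex nearest to $z$, so that $\|f_n\|^2$ is the energy of $\rho_n$. Pass to a subsequence that realizes the lower limit of the energies and converges weakly in $L^2$ to some $f$. Let $P$ be a fine polygon inscribed in a rectifiable curve of $\Ga$, and place points $x_j$ along $P$ at steps of $1/n-2/n^2$. For $|z|\le\eps<\delta/4$ and large $n$, the vertices nearest to the points $x_j+z$ form a walk in $\Ga_n^\delta$, once immediate repetitions are deleted. So $\frac1n\sum_jf_n(x_j+z)\ge1$.

Integrate against $\varphi_\eps(z)\,dA(z)$. Since $f_n*\varphi_\eps\to f*\varphi_\eps$ locally uniformly, we get $\ell_{f*\varphi_\eps}(P)\ge1$. Refining $P$ shows that $f*\varphi_\eps$ is admissible. Hence $\Mod(\Ga)\le\|f\|^2\le\lim_n\|f_n\|^2$.
\end{proof}

\section{Conclusion}

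We have determined when the modulus of families of walks is a faithful discretization of conformal modulus in the plane. Once a scheme is correct for rectangles, it is correct for every calibrated family and within a factor of two for every regular family. Each regular family that is not calibrated is computed incorrectly by some Delaunay scheme. No choice of graphs and conductances brings the worst-case ratio below $\pi^2/8$, and the isotropic multigrid attains this value.

Our arguments use the exponent $p=2$, and we do not know the optimal constant for $p$-modulus. We also do not know whether vertex-modulus can be exact for all regular families on plane graphs, which is the setting of \cite{schramm}.

\end{document}
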